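# Sharp Growth Exponents for Iterative Refinement Methods with Spectrally Equivalent Forms

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multiplicative and additive iterative refinement methods, FAC and AFAC, are optimal for the Laplacian. We ask what remains of this when the bilinear form is only known to lie between $1-\varepsilon$ and $1+\varepsilon$ times the Dirichlet form. We use piecewise linear elements in two or three dimensions, $k$ nested regions, and a mesh size that is halved at each level. Let $\theta_*=(2/\pi)\arcsin\varepsilon$. In the worst case over forms and regions, the condition number of FAC is $k^{\theta_*+o(1)}$, and the extreme eigenvalues of AFAC are $k^{\theta_*+o(1)}$ and $k^{-\theta_*/(1+\theta_*)+o(1)}$. For $\varepsilon>0.826$, AFAC can therefore be worse conditioned than the plain sum of projections which it was designed to improve.

The upper bounds hold for regions of any shape and include measurable diffusion coefficients. The extremal forms are nonlocal, and they exist even for concentric squares separated by thick layers. For diffusion coefficients on a square, we determine the distance of the FAC exponent from one to within a factor of two.

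## 1. Introduction

Iterative refinement methods solve a finite element problem on a composite mesh by means of standard problems, posed on nested regions with successively finer meshes. The multiplicative method, FAC, is due to McCormick [12], and its additive variant, AFAC, to Hart and McCormick [8]. Two-level theories were given in [3] and [11]. Widlund [17] proved that the rate of FAC is independent of the number $k$ of levels, and bounded the largest eigenvalue of AFAC. The theory of AFAC was completed by Dryja and Widlund [7] and Cheng [5]; see Lee, McCormick, Philip and Quinlan [10] for an inexact variant.

Widlund presents these algorithms as relatives of Schwarz' method. For an additive Schwarz method with fixed subspaces it is enough to analyze the Laplacian, since a spectrally equivalent form changes the condition number by a bounded factor. No such reduction is made in [17]. The proof for FAC splits the energy into integrals over thick layers, and the proof for AFAC uses a strengthened Cauchy inequality. Neither property follows from spectral equivalence. Moreover, AFAC projects onto orthogonal differences of subspaces, and these move with the form.

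We therefore ask how much the two methods can lose if all that is known about the symmetric form $a$ is

$$(1-\varepsilon)\,a_0(v,v)\le a(v,v)\le(1+\varepsilon)\,a_0(v,v),\qquad a_0(u,v)=\int_\Omega\nabla u\cdot\nabla v\,dx, \tag{1}$$

with $0<\varepsilon<1$. After scaling, this covers all symmetric, uniformly elliptic diffusion coefficients. It also covers nonlocal forms, such as those obtained by eliminating other unknowns. The regularity-free argument of Bramble, Pasciak, Wang and Xu [4] gives a condition number $O(k)$ for FAC. We know of no better published bound under (1) alone.

We show that the loss is a power of $k$, and we find the powers. They are all determined by

$$\theta_*=\frac2\pi\arcsin\varepsilon ,$$

and they do not depend on the region $\Omega$, the initial mesh or the dimension.

Our main device is to treat the level as a time variable and to measure sequences of finite element functions in a fractional Sobolev norm in that variable. Lemma 3 is a variant of the angle estimate of Helson and Szegő [9], and the perturbation argument of Lemma 5 is modeled on that of Meyers [13]. The examples are built from the Hilbert matrix, as is Oswald's slowly convergent example for SOR [15]. A related effect is the power growth of polynomials orthogonal with respect to a weight that is bounded above and below; see Denisov [6].

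In Section 2, we define the algorithms and collect the facts that we need about the Laplacian. In Section 3, we prove the upper bounds. In Section 4, we construct nonlocal forms which show that the exponents cannot be improved. In Section 5, we examine how close a differential operator can come.

## 2. Composite Finite Element Problems and the Two Algorithms

Let $\Omega$ be a bounded Lipschitz polygon or polyhedron. Let $\mathcal T_1,\mathcal T_2,\dots$ be the shape regular triangulations obtained from $\mathcal T_1$ by regular refinement, with mesh sizes $h_i=2^{1-i}h_1$. Let $S_i\subset H_0^1(\Omega)$ be the corresponding spaces of continuous, piecewise linear functions, and put $S_0=\{0\}$. The regions are

$$\Omega=\Omega_1\supset\Omega_2\supset\dots\supset\Omega_k\supset\Omega_{k+1}=\emptyset ,$$

where $\Omega_{i+1}$ is the interior of a union of closed elements of $\mathcal T_i$. We make no assumption on their shapes. Put

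$$V_i=\{v\in S_i: v=0\text{ outside }\Omega_i\},\qquad Y_i=\{v\in S_i: v=0\text{ outside }\Omega_{i+1}\}.$$

Then $Y_0=Y_k=\{0\}$, and $Y_i\subset V_i\cap V_{i+1}$ for $1\le i<k$. The composite space is $V=V_1+\dots+V_k$.

We assume that (1) holds on $S_k$. Equivalently, $a(u,v)=a_0((I+B)u,v)$, where $B$ is $a_0$-symmetric with norm at most $\varepsilon$. We write $|\cdot|$ and $|\cdot|_a$ for the norms defined by $a_0$ and $a$. Constants $C$ never depend on $k$, the regions or $B$.

Let $P_i$ and $P_i'$ be the $a$-orthogonal projections onto $V_i$ and $Y_i$. On $V$, the error operator of FAC and the operator of AFAC are

$$T=(I-P_k)\cdots(I-P_1),\qquad P=\sum_{i=1}^k(P_i-P_i')=\sum_{i=1}^k(P_i-P_{i-1}').$$

Thus $P$ is the operator $P^{(2)}$ of [17]. The condition number of symmetrized FAC is $K=(1-|T|_a^2)^{-1}$. By the identity of Xu and Zikatanov [19], valid for any subspaces that span $V$,

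$$K-1=\max_{|u|_a=1}\ \min_{\sum v_i=u,\ v_i\in V_i}\ \sum_i\Big|P_i\sum_{j>i}v_j\Big|_a^2 . \tag{2}$$

Since $T$ and its adjoint have the same norm, $j>i$ may be replaced by $j<i$.

Let $W_i$ be the range of $P_i-P'_{i-1}$. The following lemma is a form of the familiar comparison between the Jacobi and Gauss–Seidel methods.

**Lemma 1.** *The space $V$ is the direct sum of the $W_i$, and the spectrum of $P$ lies in $[1/(4K),4K]$.*

*Proof:* The $W_i$ span $V$ because $V_i=W_i\oplus Y_{i-1}$ and $Y_{i-1}\subset V_{i-1}$. An element of $W_i\cap S_{i-1}$ lies in $Y_{i-1}$ and therefore vanishes, so the sum is direct.

After step $i-1$ of FAC, the error is orthogonal to $Y_{i-1}$. Hence $T$ is unchanged if each $V_i$ is replaced by $W_i$. Write $u=\sum w_i$ with $w_i\in W_i$, and put $\omega^2=\sum|w_i|_a^2=a(P^{-1}u,u)$. By (2) for the spaces $W_i$,

$$\big||u|_a^2-\omega^2\big|=2\Big|\sum_i a\Big(w_i,\sum_{j>i}w_j\Big)\Big|\le2\omega\sqrt{K-1}\,|u|_a .$$

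Thus $\omega/|u|_a$ lies between $\sqrt K-\sqrt{K-1}$ and $\sqrt K+\sqrt{K-1}$. ∎

We use two standard multilevel estimates; see [2], [14] and [18]:

$$\sum_{l\ge1}h_l^{-2}\inf_{v\in S_l}\|y-v\|_{L^2}^2\le C|y|^2,\qquad y\in H_0^1(\Omega), \tag{3}$$

$$|a_0(v,w)|\le C\,2^{-(m-l)/2}\,|v|\,h_m^{-1}\|w\|_{L^2},\qquad v\in S_l,\ w\in S_m,\ l\le m. \tag{4}$$

**Lemma 2.** *There are projections $Q_i$ of $S_k$ onto $S_i$, and Hilbertian seminorms $N_i$ on $S_k$, such that:*

*(a) if $y$ agrees with an element of $S_i$ outside $\Omega_{i+1}$, then $Q_iy=y$ outside $\Omega_{i+1}$;*

*(b) $\sum_iN_i(y)^2\le C|y|^2$;*

*(c) $|a_0(p,y-Q_iy)|\le CN_i(p)N_i(y)$ for $p\in S_i$ and $y\in S_k$.*

*Proof:* We follow Scott and Zhang [16]. For each interior node of $\mathcal T_i$, select an element containing it, outside $\Omega_{i+1}$ whenever possible. The value of $Q_iy$ at the node is that of the $L^2$ projection of $y$ onto the linear functions on this element. Then (a) holds, and $Q_i$ is uniformly bounded in $L^2$.

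Let $\Delta_l$ be the $a_0$-orthogonal projection onto $S_l\ominus S_{l-1}$, and put

$$N_i(y)^2=\sum_{l\le i}2^{-(i-l)/2}|\Delta_ly|^2+\sum_{i<m\le k}2^{-(m-i)/2}h_m^{-2}\|(Q_m-Q_{m-1})y\|_{L^2}^2 .$$

Part (b) follows from (3). For (c), insert $p=\sum_{l\le i}\Delta_lp$ and $y-Q_iy=\sum_{m>i}(Q_m-Q_{m-1})y$. Then apply (4) and Schwarz' inequality. ∎

We can now recover optimality for the Laplacian. Let $a=a_0$, $u\in V$ and $Q_0=0$. By (a), $v_i=(Q_i-Q_{i-1})u$ lies in $V_i$. By (b) and (c), $|P_i(u-Q_iu)|\le CN_i(u)$, so (2) gives $K\le C$. By Lemma 1, the spectrum of $P$ for the Laplacian lies in an interval $[1/\Lambda,\Lambda]$ that depends only on $\mathcal T_1$.

In particular, each $u\in V$ has a decomposition $u=\sum w_i$, with $w_i\in V_i$, such that for all complex $c_i$

$$\sum_i|w_i|^2\le\Lambda|u|^2,\qquad\Big|\sum_ic_iw_i\Big|^2\le\Lambda\sum_i|c_i|^2|w_i|^2 . \tag{5}$$

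From now on, $w_i$ refers to this decomposition, which does not depend on $a$. With Lions' lemma [17, Lemma 4], (5) shows that the plain sum $P_1+\dots+P_k$ has condition number $O(k)$ for every form satisfying (1).

## 3. Upper Bounds

This section is devoted to the following result.

**Theorem 1.** *Let $\theta>\theta_*$. There is a constant $C$, depending only on $\theta$, $\varepsilon$ and $\mathcal T_1$, such that for all $k$, all regions as in Section 2, and all forms satisfying (1),*

$$K\le Ck^\theta,\qquad\lambda_{\max}(P)\le Ck^\theta,\qquad\lambda_{\min}(P)\ge C^{-1}k^{-\theta/(1+\theta)} .$$

We first arrange all the subspaces in one sequence. Put $X_{2i-1}=V_i$ and $X_{2i}=Y_i$ for $1\le i\le k$, and $X_n=\{0\}$ for all other integers $n$. Let $\Pi_n$ and $\Pi_n^a$ be the projections onto $X_n$ defined by $a_0$ and $a$. Of two consecutive spaces, one contains the other. Therefore

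$$\Pi_n^a-\Pi_{n-1}^a=\pm D_n,\qquad\sum_nD_n=2P,$$

where the $D_n$ are $a$-orthogonal projections.

For a square summable sequence $x=(x_n)$ in $S_k$, let $\hat x(z)=\sum x_nz^n$ and

$$\|x\|_s^2=\int|1-z|^{2s}\,|\hat x(z)|^2 .$$

Integrals are mean values over the unit circle, and $\langle\cdot,\cdot\rangle$ is the Hermitian extension of $a_0$, linear in its first argument. We write $\Pi x=(\Pi_nx_n)$, and similarly for other sequences of operators.

Let $0<s<1/2$. For every interval $I$ of integers,

$$\sum_n|x_n-x_{n-1}|^2=\|x\|_1^2\le4\|x\|_s^2,\qquad\|1_I\|_s^2\le C|I|^{1-2s}. \tag{6}$$

The second bound follows from $|\hat 1_I(z)|\le\min(|I|,2/|1-z|)$. The function $|1-z|^{-2s}$ is integrable. Hence Fourier inversion, Schwarz' inequality and Lemma 2(b) give, for any indices $n_i$,

$$\sum_iN_i(x_{n_i})^2\le C\sum_i\int|1-z|^{2s}N_i(\hat x)^2\le C\|x\|_s^2 . \tag{7}$$

Write $(1-z)^{2s}=\sum_{j\ge0}\gamma_jz^j$, so that $\sum|\gamma_j|=2$, and define

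$$[x,y]=\int(1-z)^{2s}\langle\hat x,\hat y\rangle=\sum_{j\ge0}\gamma_j\sum_na_0(x_n,y_{n+j}).$$

The proof of the theorem rests on three lemmas.

**Lemma 3.** *Let $0<s<1/2$ and $x=p+\phi+f$. Then*

$$\cos^2(\pi s)\,\|\phi\|_s^2\le\|x\|_s^2+2\,\big|[p,\phi]+[\phi,f]+2[p,f]\big| .$$

*Proof:* Let $c=\cos\pi s$ and $\zeta=(1-z)^{2s}/|1-z|^{2s}$. Then $\operatorname{Re}\zeta\ge c$, and hence $|1-2c\zeta|\le1$. With $U=\hat p+\hat\phi/2$ and $U'=\hat f+\hat\phi/2$, we have

$$|\hat x|^2-4c\operatorname{Re}\zeta\langle U,U'\rangle=|U|^2+|U'|^2+2\operatorname{Re}(1-2c\zeta)\langle U,U'\rangle\ge0 .$$

Expanding $\langle U,U'\rangle$ gives

$$c^2|\hat\phi|^2\le|\hat x|^2-2c\operatorname{Re}\zeta\big(\langle\hat p,\hat\phi\rangle+\langle\hat\phi,\hat f\rangle+2\langle\hat p,\hat f\rangle\big).$$

Multiply by $|1-z|^{2s}$ and integrate. ∎

Taking $p=0$ and $\phi=1_{[m,\infty)}x$, we see that truncation to a half line has norm at most $1/\cos\pi s$.

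This gives a crude bound for sequences of projections. Suppose that $R_n=\sum_{m\le n}\pm E_m$, where the $E_m$ are finitely many $a_0$-orthogonal projections with $\sum E_m\le\Lambda'I$. Then $Rx=\sum_m\pm E_m(1_{[m,\infty)}E_mx)$. Since $|\sum E_my_m|^2\le\Lambda'\sum|y_m|^2$ and $\sum|E_my|^2\le\Lambda'|y|^2$, we obtain

$$\|Rx\|_s\le\frac{\Lambda'}{\cos\pi s}\|x\|_s . \tag{8}$$

This applies to $\Pi$ with $\Lambda'=2\Lambda$. The next lemma removes the mesh dependent factor, at the price of a term that is small for slowly varying sequences.

**Lemma 4.** *For $0<s<r<1/2$,*

$$\cos^2(\pi s)\,\|\Pi x\|_s^2\le\|x\|_s^2+C\|x\|_r^2 .$$

*Proof:* For $1\le n\le2k$, let $G_n$ be the $a_0$-orthogonal projection onto $S_{\lceil n/2\rceil}$. Put $G_n=0$ for $n\le0$ and $G_n=I$ for $n>2k$. We apply Lemma 3 with

$$p=Gx-\Pi x,\qquad\phi=\Pi x,\qquad f=x-Gx .$$

The ranges of the $G_n$ increase, and the range of $G_n$ contains $p_n$ and $\phi_n$. Hence $[\phi,f]=[p,f]=0$.

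In $[p,\phi]$, only terms with $j\ge1$ and $1\le n\le 2k$ can differ from zero. Let $i=\lceil n/2\rceil$. The function $\phi_{n+j}$ vanishes outside $\Omega_{i+1}$, so $Q_i\phi_{n+j}\in Y_i\subset X_n$ by Lemma 2(a). Since $p_n$ lies in $S_i$ and is orthogonal to $X_n$,

$$|a_0(p_n,\phi_{n+j})|=|a_0(p_n,\phi_{n+j}-Q_i\phi_{n+j})|\le CN_i(p_n)N_i(\phi_{n+j}).$$

We sum over $n$, using (7) with exponent $r$, and then over $j$. This gives $|[p,\phi]|\le C\|p\|_r\|\phi\|_r$. By (8), applied to $G$ and $\Pi$, the right hand side is at most $C\|x\|_r^2$. ∎

**Lemma 5.** *Let $0<s<1/2$ and $\varepsilon<\cos\pi s$. Then*

$$\sum_n|D_nx_n|_a^2\le C\|x\|_s^2 .$$

*Proof:* Fix $r$ with $s<r<\min(2s,1/2)$, and put $t=r/s-1\in(0,1)$ and $w=|1-z|^{2s}$. For $\mu>0$, we introduce the equivalent norm

$$\|x\|_*^2=\int\frac w{w+\mu}|\hat x|^2=\min_y\big\{\|x-y\|_0^2+\mu^{-1}\|y\|_s^2\big\}.$$

The minimizer is $\hat y=\mu\hat x/(w+\mu)$. Since $w^t\mu^{1-t}\le w+\mu$, it satisfies $\mu^{-1}\|y\|_r^2\le\mu^t\|x\|_*^2$. Also, $\Pi$ is a contraction in $\|\cdot\|_0$. Lemma 4 therefore gives

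$$\|\Pi x\|_*^2\le\|\Pi(x-y)\|_0^2+\mu^{-1}\|\Pi y\|_s^2\le\frac{1+C\mu^t}{\cos^2\pi s}\,\|x\|_*^2 .$$

Fix $\mu$ so small that $\varepsilon(1+C\mu^t)^{1/2}<\cos\pi s$.

The sequence $\phi=\Pi^ax$ satisfies $\Pi(I+B)(\phi-x)=0$, that is,

$$\phi=\Pi\big((I+B)x-B\phi\big).$$

The operator $B$ is independent of $n$, so its norm in $\|\cdot\|_*$ is at most $\varepsilon$. The last term can thus be absorbed, and $\|\phi\|_s\le C\|x\|_s$. The lemma now follows from (6) and

$$\pm D_nx_n=(\phi_n-\phi_{n-1})-\Pi_{n-1}^a(x_n-x_{n-1}).\qquad∎$$

*Proof of Theorem 1:* We may assume that $\theta<1$. Put $s=(1-\theta)/2$. Then $\cos\pi s=\sin(\pi\theta/2)>\varepsilon$.

Let $u=\sum w_i$ be the decomposition (5). Given intervals $I_i$ with at most $L$ elements each, put $x=\sum_iw_i1_{I_i}$. By Lemma 5, (5) and (6),

$$\sum_n|D_nx_n|_a^2\le C\sum_i|w_i|^2\,\|1_{I_i}\|_s^2\le CL^\theta|u|_a^2 . \tag{9}$$

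The three bounds come from three choices of the intervals.

First let $I_i=[1,2k]$. The left hand side of (9) is then $2a(Pu,u)$, which proves the bound on $\lambda_{\max}(P)$.

Next let $I_i=[2i,2k]$. Put $u_i=w_1+\dots+w_i$ and $y_i=u_i-P_i'u_i$. Then $y_0=0$, $y_k=u$ and $y_i-y_{i-1}\in V_i$. Moreover,

$$P_iy_{i-1}=(P_i-P_{i-1}')u_{i-1}=D_{2i-1}x_{2i-1}.$$

The bound on $K$ follows from (9) and from (2) with $j<i$.

Finally, let $n(i)$ be the largest multiple of an integer $L$ with $n(i)\le2i-1$, and let $I_i=(n(i),2i-1]$. Put $\phi_n=\Pi_n^au$ and $\eta=\sum|D_nu|_a^2=2a(Pu,u)$. Since $|\phi_n|_a^2-|\phi_{n-1}|_a^2=\pm|D_nu|_a^2$, we have $|\phi_n|_a^2\le\eta$ for every $n$. Now

$$|u|_a^2=\sum_ia(\phi_{2i-1},w_i)=\sum_ia(\phi_{n(i)},w_i)+\sum_n\pm a(D_nu,D_nx_n).$$

In the first sum on the right, we group the terms by the value of $n(i)$. There are at most $2k/L+1$ groups, so by (5) this sum is at most $C\eta^{1/2}(k/L+1)^{1/2}|u|_a$. By (9), the second sum is at most $C\eta^{1/2}L^{\theta/2}|u|_a$. Hence

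$$|u|_a^2\le C(k/L+L^\theta)\,a(Pu,u),$$

and we choose $L=\lceil k^{1/(1+\theta)}\rceil$. ∎

## 4. Forms Which Attain the Exponents

We need only a mild condition on the regions:

$$\text{for }k/2\le j\le k,\ \text{ the set }\Omega_j\setminus\Omega_{j+1}\text{ contains the interior of an element }\tau_j\text{ of }\mathcal T_{\lfloor k/4\rfloor}. \tag{10}$$

For large $k$, such regions exist for every $\mathcal T_1$. One example is given by concentric squares with sides proportional to $0.9^j$, rounded to the meshes. If $\mathcal T_1$ is fine enough, these also meet the geometric assumptions of [17].

**Theorem 2.** *Let $0<\theta<\theta_*$. There are constants $C$ and $k_0$, depending only on $\theta$ and $\varepsilon$, with the following property. If $k\ge k_0$ and the regions satisfy (10), then there is a form satisfying (1) for which*

$$K\ge C^{-1}k^\theta,\qquad\lambda_{\max}(P)\ge C^{-1}k^\theta,\qquad\lambda_{\min}(P)\le Ck^{-\theta/(1+\theta)} .$$

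The form will couple the functions that have just entered the spaces $V_i$ to those that are about to leave them. One sign of the coupling produces the large eigenvalue, and the other produces the small one.

Fix $\varepsilon_1$ with $\sin(\pi\theta/2)<\varepsilon_1<\varepsilon$, and an integer $R\ge2$ with $\varepsilon_1(1+1/R)\le\varepsilon$. For a positive integer $M$, put

$$c(n)=\frac{\big(1-|n+\frac12|/M\big)_+}{\pi(n+\frac12)},\qquad n\in\mathbb Z .$$

The function $\hat c(\xi)=\sum c(n)e^{i(n+1/2)\xi}$ is a Fejér mean of a square wave of modulus one, and it is a sine series. Therefore

$$|\hat c(\xi)|\le\min(1,M|\xi|/\pi). \tag{11}$$

In particular, the Hankel matrix $H=(c(p+q))_{p,q\ge0}$ has norm at most one. Let $e=(1,0,0,\dots)$, and let $\beta,\beta'$ solve

$$\beta-\varepsilon_1H\beta'=e,\qquad\beta'-\varepsilon_1H\beta=0 .$$

These sequences are nonnegative and vanish for $p\ge M$. Also $1\le\beta_0\le1/(1-\varepsilon)$.

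**Lemma 6.** *The numbers $m_\pm=\sum_p(\beta_p\pm\beta_p')$ satisfy $m_+m_-=\beta_0$ and $m_+\ge C^{-1}M^{\theta/2}$.*

*Proof:* The identity is a case of one used in the Nehari problem [1]. Let $S$ be the forward shift. The matrix $HS^j$ is symmetric, so for $j\ge0$

$$(S^j\beta,\beta)-(S^j\beta',\beta')=(S^j\beta,e)+\varepsilon_1(HS^j\beta,\beta')-\varepsilon_1(HS^j\beta',\beta)=(S^j\beta,e).$$

This equals $\beta_0$ for $j=0$ and vanishes otherwise. Summing over all lags, positive and negative, gives $(\sum\beta_p)^2-(\sum\beta_p')^2=\beta_0$.

For the inequality we may assume that $M$ is large. Note that $m_+$ is the first entry of $(I-\varepsilon_1H)^{-1}\mathbf 1$, where $\mathbf 1$ is the vector of ones. Choose $\delta>0$ such that $\varepsilon_2=\varepsilon_1(1-2\delta)>\sin(\pi\theta/2)$. Put

$$M'=\lfloor\delta M\rfloor,\qquad x_p=p+\tfrac14,\qquad H'_{pq}=\frac1{\pi(x_p+x_q)}\quad(0\le p,q<M').$$

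Then $0\le\varepsilon_2H'_{pq}\le\varepsilon_1H_{pq}$. By the Neumann series, $m_+\ge F_0$, where $F=(I-\varepsilon_2H')^{-1}\mathbf 1$. Since $F=\mathbf 1+\varepsilon_2H'F$, the entries of $F$ are positive and decreasing.

For $0<\gamma<1$, a Riemann sum argument gives

$$\lim_{q\to\infty}x_q^\gamma\sum_{p\ge0}\frac{x_p^{-\gamma}}{\pi(x_p+x_q)}=\frac1\pi\int_0^\infty\frac{y^{-\gamma}}{1+y}\,dy=\frac1{\sin\pi\gamma}.$$

Multiplied by $\varepsilon_2$, this limit is greater than one for $\gamma=1-\theta/2$ and less than one for $\gamma=1/2$. Consider

$$\psi_p=\big(x_p^{\theta/2-1}-(M')^{(\theta-1)/2}x_p^{-1/2}\big)_+ ,$$

which vanishes for $p\ge M'$. By the two limits, there is a $q_0$, independent of $M$, such that $\varepsilon_2(H'\psi)_q\ge\psi_q$ for $q_0\le q<M'$. Hence

$$\sum_p\psi_p=(F,\psi-\varepsilon_2H'\psi)\le\sum_{q<q_0}F_q\psi_q\le CF_0 .$$

The terms with $x_p\le M'/2$ show that $\sum\psi_p\ge C^{-1}M^{\theta/2}$. ∎

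*Proof of Theorem 2:* We first construct a model on an abstract Hilbert space. Let $L=RM$. Take an orthonormal basis $e_{ij}$, indexed by the integers $i,j$ with $L\le j-i<2L$, and put

$$b_i=L^{-1/2}\sum_je_{ij},\qquad d_j=L^{-1/2}\sum_ie_{ij},\qquad B_\pm=\pm\varepsilon_1\sum_{i,j}c(j-i)\,(b_i\otimes d_j+d_j\otimes b_i).$$

The operators $B_\pm$ commute with the shift $(i,j)\mapsto(i+1,j+1)$. After the corresponding Fourier transform, the two families $b_i$ and $d_j$ are represented at the frequency $\xi\in[-\pi,\pi]$ by two unit vectors in $\mathbb C^L$. The modulus of their inner product is

$$g(\xi)=\left|\frac{\sin(L\xi/2)}{L\sin(\xi/2)}\right|\le\frac\pi{L|\xi|}.$$

Therefore, by (11),

$$\|B_\pm\|\le\varepsilon_1\sup_\xi|\hat c(\xi)|\,(1+g(\xi))\le\varepsilon_1(1+M/L)\le\varepsilon .$$

Next we place the model in the finite element space. Let $i_0=\lceil k/2\rceil$ and $J=k-i_0$. For $i_0\le i\le j\le k$, let $Z_{ij}$ consist of the functions in $S_i$ that are supported in $\tau_j$ and are $a_0$-orthogonal to $S_{i-1}$. Its dimension is at least the number of nodes of $\mathcal T_i$ interior to $\tau_j$, minus the number of nodes of $\mathcal T_{i-1}$ in the closed element. This grows exponentially with $k$.

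The spaces $Z_{ij}$ are mutually $a_0$-orthogonal. The space $Z_{ij}$ is contained in $V_l$ if $i\le l\le j$, and in $Y_l$ if $i\le l<j$. In all other cases it is $a_0$-orthogonal to these spaces.

We will have $M\le k$. For large $k$, we can therefore realize the vectors $e_{ij}$ with $i\le J$ and $j\ge0$ as $a_0$-orthonormal functions

$$e_{ij}\in Z_{\,i_0+\max(i,0),\ i_0+\min(j,J)} .$$

Let $E$ be their span. Define $B$ as the compression of $B_\pm$ on $E$, and as zero on its $a_0$-orthogonal complement. Then (1) holds, and all the projections $P_l$ and $P_l'$ leave $E$ invariant. They vanish on $E$ for $l<i_0$. For $0\le t\le J$, the space $E\cap V_{i_0+t}$ is

$$E_t=\operatorname{span}\{e_{ij}: i\le t\le j\}.$$

For $t\ge1$, the space $E\cap Y_{i_0+t-1}$ is obtained from $E_t$ by omitting the vectors $e_{tj}$.

The form on $E_t$ is simple. The vector $b_i$ is orthogonal to $E_t$ for $i>t$, and so is $d_j$ for $j<t$. Because of the support of $c$, the compression of $B$ to $E_t$ involves only

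$$b_{t-p},\quad d_{t+q},\qquad0\le p,q<M. \tag{12}$$

Since $L\ge2M$, these vectors lie in $E_t$ and are orthonormal. On their span, $a$ has the matrix

$$\begin{pmatrix}I&\pm\varepsilon_1H\\ \pm\varepsilon_1H&I\end{pmatrix}.$$

Let $u\in E$ be defined by $a(u,e_{ij})=L^{-1/2}$ for all basis functions of $E$. Then $a(u,\cdot)$ equals one on each vector in (12). Counting the basis functions of $E$ and of $E_0$, we find

$$C^{-1}J\le|u|_a^2\le C(J+L),\qquad|P_{i_0}u|_a^2\le CL. \tag{13}$$

Fix $1\le t\le J$. The span of the new vectors $e_{tj}$ is the orthogonal sum of the line through $b_t$ and a space which is orthogonal to (12) and on which $a(u,\cdot)$ vanishes. The projection of $u$ onto $W_{i_0+t}$ is therefore a multiple of the function $w\in E_t$ defined by $a(w,\cdot)=a_0(b_t,\cdot)$ on $E_t$. In the basis (12), $w=(\beta,\mp\beta')$. Thus $a(w,w)=\beta_0$ and $a(u,w)=m_\mp$, and the projection has squared norm $m_\mp^2/\beta_0$.

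By Lemma 6, the number $\Gamma=m_+^2/\beta_0$ satisfies $\Gamma\ge C^{-1}M^\theta$ and $m_-^2/\beta_0=1/\Gamma$. We have shown that

$$a(Pu,u)=|P_{i_0}u|_a^2+J\,\Gamma^{\mp1}. \tag{14}$$

For $B_-$, take $M=k$. Then (13) and (14) give $\lambda_{\max}(P)\ge C^{-1}k^\theta$.

For $B_+$, take $M=\lceil k^{1/(1+\theta)}\rceil$. Then

$$\lambda_{\min}(P)\le C(M/k+M^{-\theta})\le Ck^{-\theta/(1+\theta)} .$$

The spaces $Z_{ij}$ have room for both models on orthogonal subspaces, and the direct sum of the two operators $B$ has both properties. The bound on $K$ follows from Lemma 1. ∎

Theorems 1 and 2 together answer our question.

**Corollary.** *Fix $\mathcal T_1$ and $\varepsilon$. As $k\to\infty$, the suprema over all regions and all forms satisfying (1) are*

$$\sup K=k^{\theta_*+o(1)},\qquad\sup\frac{\lambda_{\max}(P)}{\lambda_{\min}(P)}=k^{\theta_*(2+\theta_*)/(1+\theta_*)+o(1)} .$$

*The same is true of the suprema over forms alone, for any prescribed regions satisfying (10).*

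The exponent for AFAC tends to $3/2$ as $\varepsilon\to1$. It exceeds one exactly when $\theta_*>(\sqrt5-1)/2$, that is, when the contrast $(1+\varepsilon)/(1-\varepsilon)$ is larger than about $10.45$. Beyond this point, the worst case of AFAC is asymptotically worse than that of the plain sum $P_1+\dots+P_k$.

The loss comes from building the projections with the form $a$. If FAC or AFAC is built for the Laplacian and used as a preconditioner for $a$, the condition number is bounded independently of $k$.

## 5. Diffusion Coefficients

We now consider forms $a(u,v)=\int A\nabla u\cdot\nabla v$, where $A$ is measurable and symmetric with eigenvalues in $[1-\varepsilon,1+\varepsilon]$. Theorem 1 applies to them. With thick layers, the argument of [17] shows that $K$ is bounded. With thin layers, the following example limits how much Theorem 1 can be improved.

**Theorem 3.** *Let $\Omega=(-4,4)^2$, and let $\mathcal T_i$ consist of squares of side $h_i=2^{-i}$, each cut by the same diagonal. Put*

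$$\theta_1=1-\frac4\pi\arctan\sqrt{1-\varepsilon^2}.$$

*For all large $k$, there are regions and a diagonal matrix $A$, with diagonal entries in $\{1-\varepsilon,1,1+\varepsilon\}$, for which $K$ and $\lambda_{\max}(P)$ are at least $C^{-1}k^{\theta_1}$. The constant depends only on $\varepsilon$.*

In the example, a notch advances from level to level. Behind its tip the meshes resolve a laminate, and ahead of the tip they see only its average.

*Proof:* Let $\sigma=\sqrt{1-\varepsilon^2}$ and $\nu=(2/\pi)\arctan\sigma<1/2$. In polar coordinates, put

$$v=r^\nu\cos\nu\vartheta\quad(|\vartheta|\le\pi/2),\qquad v=\sigma^{-1}r^\nu\sin\nu(\pi-|\vartheta|)\quad(\pi/2\le|\vartheta|\le\pi).$$

Let $\gamma=1$ for $x>0$ and $\gamma=\sigma^2$ for $x<0$. Since $\tan(\nu\pi/2)=\sigma$, both $v$ and $\gamma\,\partial_xv$ are continuous across $x=0$. Hence $\operatorname{div}(\gamma\nabla v)=0$ off the negative $x$-axis, and $v=0$ on that axis.

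Let $N$ and $R$ be powers of two, where $R$ will be fixed in terms of $\varepsilon$. Put $\delta=1/N$ and $\eta=\delta/R$. Define $m$ by $h_m=\eta^2$, and put $i_j=m+2j$. We take the largest $N$ with $i_N<k$, so that $N\ge k/8$ for large $k$. With $z=(x,y)$, let

$$O_j=\{|z|_\infty<3-j\delta\}\setminus\{x\le j\delta,\ |y|\le\eta\},\qquad0\le j\le N.$$

The regions are $\Omega_i=\Omega$ for $i\le m$, $\ \Omega_i=O_j$ for $i_j<i\le i_{j+1}$ with $j<N$, and $\Omega_i=O_N$ for $i_N<i\le k$.

Let $\rho$ be the 1-periodic function that equals $-1$ on $[1/4,3/4)$ and $1$ on the rest of $[0,1)$. In the strip $(j-1)\delta<x<j\delta$, $1\le j\le N$, put

$$A=\operatorname{diag}\big(1+\varepsilon\rho(x/\ell),\ 1+\varepsilon\rho(y/\ell)\big),\qquad\ell=h_{i_{j-1}} .$$

The first strip is extended to all $x<\delta$, and $A=I$ for $x>1$. The function $\rho$ is orthogonal to linear functions on $[0,1]$. Hence $A$ has mean $I$ on each element of $\mathcal T_{i_j}$ in $x>j\delta$. It is constant on each element of $\mathcal T_{i_j}$ in $x<j\delta$.

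Let $v^\eta$ be the interpolant of $v$ on the mesh of size $\eta$, with the nodal values in $\{x\le0,|y|\le\eta\}$ replaced by zero. Then

$$\|\nabla(v-v^\eta)\|_{L^2(|z|_\infty<5)}\le C\eta^\nu . \tag{15}$$

Indeed, the elements within $4\eta$ of the origin contribute $O(\eta^{2\nu})$ to the square of this norm. The remaining elements that touch the notch contribute at most $C\eta\int_\eta^\infty r^{2\nu-2}dr$. All others contribute at most $C\eta^2\int_\eta^\infty r^{2\nu-3}dr$. We write $v_j$, $v_j^\eta$ and $\gamma_j$ for the translates by $(j\delta,0)$.

Let $u\in S_m=V_m$ be piecewise linear on the mesh of size $\eta$, with nodal values

$$\min(1,4-|z|_\infty)\,v^\eta\big(x-t(z),y\big),\qquad t(z)=\min\big(1,(3-|z|_\infty)_+\big).$$

Then $u=v_j^\eta$ on $\partial O_j$ for every $j$. Also $|u|\le C$, because $u=v_N^\eta$ for $|z|_\infty\le2$ and $u$ is uniformly Lipschitz elsewhere.

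For $1\le j\le N$, put $y_j=u-P_{i_j}'u$. We approximate $y_j$ by the function $\tilde y_j$ that equals $u$ outside $O_j$ and equals $v_j^\eta$ plus a laminate corrector in $O_j$. The corrector vanishes for $x>j\delta$. On a triangle $\tau\subset O_j\cap\{x<j\delta\}$ of the mesh of size $\eta$, let $\nabla v_j^\eta=(g_1,g_2)$, and let $\ell\le\eta^2$ be the period of $A$. There the corrector is the $\mathcal T_{i_j}$-interpolant of

$$\min\big(1,\operatorname{dist}(z,\partial\tau)/\eta^2\big)\,\big(g_1\chi(x)+g_2\chi(y)\big),\qquad\chi(x)=-\varepsilon\int_0^x\rho(t/\ell)\,dt .$$

Its gradient is bounded by $C|\nabla v_j^\eta|$. Outside a layer of width $3\eta^2$ along $\partial\tau$, we have $A\nabla\tilde y_j=\sigma^2\nabla v_j^\eta$ exactly. The layer occupies a fraction $O(\eta)$ of $\tau$. By (15) and the equation for $v$, every $\varphi\in Y_{i_j}$ therefore satisfies

$$|a(\tilde y_j,\varphi)|\le\Big|\int\gamma_j\nabla v_j\cdot\nabla\varphi\Big|+C(\eta^{1/2}+\eta^\nu)|\varphi|\le C\eta^\nu|\varphi| .$$

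Since $\tilde y_j-u\in Y_{i_j}$, it follows that $|\tilde y_j-y_j|\le C\eta^\nu$.

Let $j\ge2$. On the square $(j\delta,0)+(0,\delta)^2$, neither $\tilde y_j$ nor $\tilde y_{j-1}$ has a corrector. By homogeneity, the $L^2$ norm of $\nabla(v_j-v_{j-1})$ on this square is $c_0\delta^\nu$. Here $c_0>0$, because only the first of the two gradients is unbounded there. For a sufficiently large fixed $R$, we obtain

$$|y_j-y_{j-1}|\ge c_0\delta^\nu-C\eta^\nu\ge c_0\delta^\nu/2 .$$

Each difference $y_j-y_{j-1}$ is a sum of four terms $\pm D_nu$, and no index $n$ is used twice. Thus

$$8a(Pu,u)\ge\sum_{j=2}^N|y_j-y_{j-1}|_a^2\ge C^{-1}N^{1-2\nu}.$$

Since $1-2\nu=\theta_1$, this proves the bound on $\lambda_{\max}(P)$. The bound on $K$ follows from Lemma 1. ∎

We have $1-\theta_*=(2/\pi)\arcsin\sigma$ and $1-\theta_1=(4/\pi)\arctan\sigma\le2(1-\theta_*)$. For diffusion coefficients on this square, Theorems 1 and 3 thus determine the distance of the worst case FAC exponent from one to within a factor of two. That distance is comparable to the inverse square root of the contrast.

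For small $\varepsilon$ the gap is wider, since $\theta_1\approx\varepsilon^2/\pi$ while $\theta_*\approx2\varepsilon/\pi$. We have not determined the exact exponent for differential operators, nor whether $\lambda_{\min}(P)$ can tend to zero for them.
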